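# Truncated Regression with an Unknown Error Family: How Endogeneity Can Identify the Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression $Y^*=m(X,\varepsilon)$, with $m$ increasing in a scalar error, when a unit is recorded only if $Y^*$ falls in a known interval. The function $m$, the error distribution and the truncation probabilities are all unknown. If the error is independent of the covariates, the data put no restriction on the partial derivatives of $m$ at a point. We show that these derivatives become point identified when one regressor is endogenous, with a monotone first stage and a continuous instrument. Besides smoothness and positivity, this requires a rank condition on the observed density and a tail condition. For data generated by a Gaussian copula and an everywhere relevant instrument, identification holds if and only if the regressor is endogenous. Under a stronger rank condition no first stage is needed, provided one variable shifts the shape of the error and is excluded from $m$. We construct explicit estimators for that case and for first stages that are additive or have bounded support. With $d$ regressors, smoothness $\alpha>4$ and nondegeneracy conditions, they attain the rate $n^{-(\alpha-1)/(2\alpha+d)}$. This rate cannot be improved even if the error distribution is known.

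**Key words:** Truncated Regression, Endogeneity, Nonseparable Models, Minimax Rate.
**JEL Classification:** C14, C24, C26

## 1 Introduction

In a truncated sample, units whose response lies outside a given range leave no trace. We see neither their covariates nor their number. Models of this kind are also used for bounded indices such as efficiency scores. In either use, the main interest is usually in marginal effects.

Park, Simar and Zelenyuk (2006) estimated these effects by local likelihood in the model $Y^*=f(X)+\varepsilon$. Their error has distribution $G(\cdot,\tau(X))$, where $f$ and the shape parameter $\tau$ are unknown functions. They aimed to free truncated regression from parametric assumptions, but the family $G$ had to be known. They also listed endogeneity as a problem for further work. We show that the two issues are linked. Endogeneity produces a varying shape parameter, and this variation can replace knowledge of $G$.

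Earlier work with unknown error distribution restricts the way the error enters. Lewbel and Linton (2002) and Chen (2010) treated additive errors. Chen, Lu, Zhou and Zhou (2018) treated a location-scale model with exogenous regressors. Honoré and Hu (2004) and Khan and Lewbel (2007) allowed endogeneity in linear models.

Nonseparable models with endogeneity are well understood in complete samples; see Chesher (2003) and Imbens and Newey (2009). Sunada (2026) obtained optimal rates with an additive outcome equation and a nonseparable first stage. Altonji, Ichimura and Otsu (2012) identified derivatives under censoring, and Fernández-Val, van Vuuren and Vella (2018) under censored selection rules. In those settings the covariates of all units are observed, so the control variable or the selection probability can be computed. Truncation removes both. To our knowledge, identification of the nonseparable triangular model from a truncated sample has not been established.

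Our starting point is an elementary negative fact: with an independent error, nonseparable truncated regression identifies no marginal effect. We then prove three positive results, under the regularity conditions of Section 6.

First, suppose that a variable $Z$ moves $\tau$ but is excluded from the outcome equation. Under an observable rank condition, each marginal effect is an explicit functional of the observed density and of one slope of the level sets of $\tau$. A stronger rank condition identifies that slope too.

Second, and this is the main result, the weaker rank condition and a tail condition suffice when $\tau$ is the control variable of a triangular system. The first stage may be nonseparable, and the truncation interval may be bounded and arbitrarily short.

Third, in three settings and for smoothness above four, the marginal effects can be estimated at the rate that local likelihood attains with known $G$ and exogenous regressors. This rate is minimax optimal.

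Several tools are borrowed. Identities between derivatives of observed distributions and structural derivatives appear in Lewbel and Linton (2002), Chesher (2003), Matzkin (2015), and Chiappori, Komunjer and Kristensen (2015). Averaging over $Z$ is the partial means device of Newey (1994). Our boundary estimator follows Hall, Park and Stern (1998), and the lower bound follows Stone (1980). The new steps are the recovery of the two unknown truncation terms, and a differential equation that recovers the unobserved first stage.

Section 2 describes the model and the estimators. Section 3 states the results and Section 4 gives examples. Section 5 concludes. The regularity conditions and all proofs are in Section 6.

## 2 The Model and the Estimators

### 2.1 Unknown Error Family

Let $W=(X,Z)$ with $X\in\mathbb R^d$ and $Z\in\mathbb R$. In the population, $W$ has a density and

$$Y^*=m(X,\varepsilon),\qquad P(\varepsilon\le e\mid W=w)=G(e,\tau(w)).\tag{2.1}$$

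Here $m(x,\cdot)$ is strictly increasing with inverse $u(x,\cdot)$, the function $\tau$ is real valued, and $G(\cdot,\tau)$ has density $g(\cdot,\tau)$. We observe i.i.d. draws $(Y_i,W_i)$, $i=1,\dots,n$, from the law of $(Y^*,W)$ given $y_L<Y^*<y_U$, where $-\infty<y_L<y_U\le\infty$.

A *structure* consists of $m$, $G$, $\tau$ and the population law of $W$. All four are unknown. Two structures are *equivalent* if they generate the same observed law.

Write $\partial_j=\partial/\partial x_j$. Subscripts on $u,\tau,G$, and on the functions $F,p,H,\sigma$ below, denote partial derivatives. The target is the vector $\beta$ of marginal effects for a unit with regressors $x$ and response $y$:

$$\beta_j(x,y)=\partial_jm(x,e)\big|_{e=u(x,y)}=-u_j(x,y)/u_y(x,y).$$

If $m(x,e)=f(x)+e$, then $\beta=\nabla f$. The observed density is

$$p(y,w)=N(w)\,g(u(x,y),\tau(w))\,u_y(x,y),\tag{2.2}$$

where $N$ is the population density of $W$ divided by the overall probability of being recorded. Put $\nu_k=\partial_k\log N$.

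Fix an interval $J=[y_0,y_1]\subset(y_L,y_U)$. For $k\in\{1,\dots,d,z\}$ define the observable functions

$$F(y,w)=\int_{y_0}^yp(y',w)\,dy',\qquad s=\frac{p_z}{p},\qquad R_k=F_{kz}-sF_k,\qquad \Xi=(sF,\ s,\ F_z,\ F,\ 1)^T.$$

The rank condition at a point $w$ is:

**(R)** The five components of $\Xi(\cdot,w)$ are linearly independent on $J$.

Under (R), regress $R_k(\cdot,w)$ on $\Xi(\cdot,w)$ by least squares in $L_2(J)$. Let $-b_k(w)$ and $-c_k(w)$ be the coefficients of $sF$ and $s$, and let $r_k(\cdot,w)$ be the residual. Set

$$\psi_k=(b_kF+c_k-F_k)/p.$$

We shall prove that, with $A_j=-\tau_j/\tau_z$,

$$\beta_j=\psi_j+A_j\psi_z,\qquad r_j+A_jr_z=0.\tag{2.3}$$

The first identity has the form of Chesher's (2003) formula, with $\psi_k$ in place of a conditional quantile derivative. It reduces the problem to finding the slopes $A_j$.

### 2.2 Endogenous Regressor

Let $T=(X_2,\dots,X_d,Z)$, so that $w=(x_1,t)$. A structure is *triangular* if, in the population,

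$$X_1=H(T,V),\qquad V\sim U(0,1),\qquad (\varepsilon,V)\text{ is independent of }T,\tag{2.4}$$

where the unknown function $H(t,\cdot)$ is strictly increasing. This is a case of (2.1), with $\tau(\cdot,t)$ the inverse of $H(t,\cdot)$ and $G(\cdot,v)$ the law of $\varepsilon$ given $V=v$. If $\pi$ is the population density of $T$, then $N\propto\pi\tau_1$.

In the observed sample, $V$ is in general neither uniform nor independent of $T$. It therefore cannot be recovered as a conditional rank.

For $k\in\{2,\dots,d,z\}$, let $\gamma_k(w)=H_k(t,\tau(w))=-\tau_k/\tau_1$ be the first-stage effects. Then

$$A_1=1/\gamma_z,\qquad A_k=-\gamma_k/\gamma_z\quad(2\le k\le d).\tag{2.5}$$

We shall prove that, for each fixed $t$,

$$\partial_1\gamma_k+b_1\gamma_k+b_k=\lambda_k(t),\qquad\text{where }\lambda_k=\partial_k\log\pi.\tag{2.6}$$

This is a linear differential equation in $x_1$, with observable coefficients and an unknown constant on the right. We write $a_-(t)=H(t,0+)$ and $a_+(t)=H(t,1-)$ for the ends of the support of $X_1$ given $T=t$.

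### 2.3 Estimators

Fix $x^\circ$, a point $y^\circ$ in the interior of $J$, and a compact interval $\mathcal Z$. Let $t_z=(x_2^\circ,\dots,x_d^\circ,z)$. We consider three settings. Each gives a formula for $A_j(x^\circ,z)$, $z\in\mathcal Z$, that uses covariate values in a set $\Omega$.

**(a) No first stage.** Here $\Omega=\{x^\circ\}\times\mathcal Z$, and (2.3) gives $A_j=-\int_Jr_jr_z\,dy\big/\int_Jr_z^2\,dy$.

**(b) Additive first stage.** Here $H$ is the sum of a function of $t$ and a function of $v$, so $\partial_1\gamma_k=0$. Take a compact interval $I\ni x_1^\circ$ such that $\Omega=\{(x_1,t_z):x_1\in I,\ z\in\mathcal Z\}$ lies in the interior of the support. By (2.6),

$$\gamma_k=-\operatorname{cov}_I(b_1,b_k)/\operatorname{var}_I(b_1),$$

where the moments refer to $x_1$ uniform on $I$. Then apply (2.5).

**(c) First stage with bounded support.** Here $\Omega=\{(x_1,t_z):a_-(t_z)\le x_1\le a_+(t_z),\ z\in\mathcal Z\}$, and $\gamma_k=\partial_ka_\pm$ at $x_1=a_\pm$. With $M(x_1)=\exp\int_{x_1^\circ}^{x_1}b_1$, equation (2.6) gives

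$$\lambda_k=\frac{M(a_+)\partial_ka_+-M(a_-)\partial_ka_-+\int_{a_-}^{a_+}Mb_k}{\int_{a_-}^{a_+}M},\qquad \gamma_k(x^\circ,z)=M(a_-)\partial_ka_-+\int_{a_-}^{x_1^\circ}M(\lambda_k-b_k).\tag{2.7}$$

Again apply (2.5).

Let $K$ be a product of $d+2$ smooth kernels supported in $[-1,1]$, each with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Define

$$\hat p(y,w)=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{Y_i-y}h,\frac{W_i-w}h\Big),\qquad \hat F(y,w)=\int_{y_0}^y\hat p(y',w)\,dy'.$$

Substitute $\hat F$ for $F$ in all the formulas above. With a smooth probability density $\omega$ supported in the interior of $\mathcal Z$, the estimator is

$$\hat\beta_j=\int\big(\hat\psi_j+\hat A_j\hat\psi_z\big)(y^\circ,x^\circ,z)\,\omega(z)\,dz.\tag{2.8}$$

It is set to zero if some step is undefined.

Setting (c) needs two modifications. First, the kernel in the $x_1$ direction points into the support. It has the same moments, but is supported in $[L,L+1]$ when $x_1\le x_1^\circ$ and in $[-L-1,-L]$ otherwise. Here $L-1$ exceeds the Lipschitz constants of $a_\pm$ for the maximum norm. Derivatives of $\hat F$ are computed with the kernel held fixed.

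Second, the boundaries are estimated. Let $\ell=n^{-1/(\alpha+d+1)}$. Among polynomials $P$ of degree less than $\alpha$ with $P(T_i)\ge X_{i1}$ for all $T_i\in t_z+[-\ell,\ell]^d$, take one with the smallest integral over that cube. Its value and gradient at $t_z$ estimate those of $a_+$. The lower boundary is treated symmetrically.

## 3 Theoretical Properties

Conditions (A1) and (A2) of Section 6 require smoothness and positivity near a point $w^\circ=(x^\circ,z^\circ)=(x_1^\circ,t^\circ)$. Condition (A1) is for general structures. Condition (A2) is for triangular ones and covers the whole range of $X_1$.

### 3.1 Constant Shape Parameter Case

**Theorem 3.1.** *Suppose that $\varepsilon$ is independent of $W$ and (A1) holds. For every $y^\circ\in J$ and every $\theta\in\mathbb R^d$, there is an equivalent structure with these two properties and with $\beta(x^\circ,y^\circ)=\theta$. If the given structure is triangular and satisfies (A2), the new one can be chosen so too.*

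The reason is the familiar one that truncation probabilities cannot be separated from the covariate density. With an independent error, identification must come from a restriction such as additivity of $m$.

### 3.2 Functional Shape Parameter Case

**Theorem 3.2.** *Suppose that (A1) and (R) hold at $w^\circ$. Then $\tau_z(w^\circ)\ne0$, and (2.3) holds on $J\times\{w^\circ\}$. If also $r_z(\cdot,w^\circ)\not\equiv0$, then all equivalent structures satisfying (A1) have the same $\beta(x^\circ,\cdot)$ on $J$.*

The rank conditions can be checked through the shape score $\sigma=\partial_\tau\log g$, evaluated at $\tau(w^\circ)$. Take any subinterval of $u(x^\circ,J)$ on which $\sigma_e\ne0$. Let $q$ be the density of the score on it, defined by $q(\sigma(e))=g(e)/|\sigma_e(e)|$. We say that $q$ is of *Pareto type* if $q(v)$ is proportional to $\exp(\theta v)$ or to $|v-v_0|^\theta$ for some constants $\theta,v_0$.

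**Proposition 3.3.** *Assume (A1) and $\tau_z(w^\circ)\neq0$.*

*(i) If $q$ is not of Pareto type for some such subinterval, then (R) holds.*

*(ii) If $\sigma_\tau$ is an affine function of $\sigma$, as in an exponential family, and $q'/q$ is not a ratio of affine functions, then (R) holds and $r_z\not\equiv0$.*

*(iii) If $G(e,\tau)=G^0(e-\mu(\tau))$ is a location family and (R) holds, then $b_k=\nu_k$ and $r_k\equiv0$ for all $k$.*

Theorem 3.2 thus does not identify $\beta$ in a location family. Nor could it: adding a function of $X$ to both $\varepsilon$ and its location changes $\beta$ without changing the data. The first stage removes this ambiguity.

### 3.3 Endogenous Regressor Case

In a triangular structure, regard $\kappa=(b_1-\nu_1)/\tau_1$ as a function of $(v,t)$ through $x_1=H(t,v)$. The tail condition is:

**(T)** For $t$ near $t^\circ$, $|\kappa(v,t)|\le\bar\kappa(v)$, where $\int_0^1\bar\kappa(v)\,dv<\infty$.

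It holds in two broad cases. For location families, $\kappa=0$ by Proposition 3.3(iii), whatever the first stage and its support. For an arbitrary family, $\kappa$ is bounded if the support is bounded and the smoothness, positivity and rank conditions extend to $v=0$ and $v=1$.

**Theorem 3.4.** *Let the data be generated by a triangular structure satisfying (A2). Suppose that (R) holds at $(H(t,v),t)$ for all $v\in(0,1)$ and all $t$ near $t^\circ$. Then (2.6) holds at these points. If (T) holds as well, every equivalent triangular structure satisfying (A2) has the same first-stage effects $\gamma_k(x_1,t^\circ)$ and the same marginal effects*

$$\beta\big((x_1,x_2^\circ,\dots,x_d^\circ),y\big),\qquad a_-(t^\circ)<x_1<a_+(t^\circ),\quad y\in J.$$

The competing structures need not satisfy (T) or belong to any particular family. The theorem covers the effects of the exogenous regressors too, and it uses only local variation in the instrument.

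**Corollary 3.5.** *Let the data be generated by a triangular structure satisfying (A2), with $H_z(t,v)\ne0$ for all $v$ and all $t$ near $t^\circ$. Suppose that $(\varepsilon,V)$ has a Gaussian copula with correlation $\rho\in(-1,1)$. Then $\beta(x^\circ,y^\circ)$ is identified among all triangular structures satisfying (A2) if and only if $\rho\ne0$. If $\rho=0$, its identified set is $\mathbb R^d$.*

### 3.4 Rates of Convergence

Conditions (B1)–(B3) of Section 6 require $F$ to be Hölder smooth of order $\alpha$, and the quantities inverted in Section 2.3 to be nondegenerate. Write $\beta=\beta(x^\circ,y^\circ)$.

**Theorem 3.6.** *In any of the settings (a)–(c), assume (B1)–(B3) with $\alpha>4$. Let $nh^{2\alpha+d}=O(1)$ and $nh^{d+8}/(\log n)^2\to\infty$. Then*

$$\sqrt{nh^{d+2}}\,(\hat\beta-\beta)=\mathcal B_n+S_n+o_p(1).$$

*Here $\mathcal B_n=O(\sqrt{nh^{2\alpha+d}})$ is nonrandom, and $S_n$ is centered with bounded covariance matrix $\Sigma_n$. Along any subsequence on which $\Sigma_n\to\Sigma$, we have $S_n\xrightarrow{d}\mathcal N_d(0,\Sigma)$. In particular, $h\asymp n^{-1/(2\alpha+d)}$ gives*

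$$\hat\beta-\beta=O_p\big(n^{-(\alpha-1)/(2\alpha+d)}\big),$$

*uniformly over structures that satisfy the conditions with common constants and neighborhoods.*

**Theorem 3.7.** *Take any structure as in Theorem 3.6 that also satisfies the finite information condition (B4), and fix $j$. For large $n$ there is a second structure with the same $G$, $\tau$ and population law of $W$, satisfying (B1)–(B3) with constants free of $n$, such that every estimator $\tilde\beta_j$ has*

$$P\big(|\tilde\beta_j-\beta_j|\ge c\,n^{-(\alpha-1)/(2\alpha+d)}\big)\ge1/4$$

*under at least one of the two. The constant $c>0$ does not depend on $n$.*

For integer $\alpha$, this is the rate for first derivatives given by Theorem 3.1 of Park, Simar and Zelenyuk (2006), with polynomials of degree $\alpha-1$. Under our conditions, therefore, nonseparability, the unknown error family and endogeneity cost nothing in the rate. The instrument does not add to the dimension.

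## 4 Examples

In Examples 1–3, all functions are smooth, $m$ has a positive derivative in $e$, and $J$ lies inside the range of $m(x,\cdot)$. The stated distributions generate the data, but the estimator does not use them.

### 4.1 Example 1. Gamma Errors with Varying Shape

Let $\varepsilon$ given $W$ be gamma with shape $\tau(W)$, where $\tau_z\ne0$. The score is $\log e$ plus a constant, so $q'(v)/q(v)=\tau-C\exp(v)$ for some $C>0$. Proposition 3.3(ii) applies, and we are in setting (a).

### 4.2 Example 2. Normal Errors with an Additive First Stage

Let $X_1=\mu(T)+S$ and $\varepsilon=\theta S+\eta$. Here $S$ and $\eta$ are standard normal, $S,\eta,T$ are independent, $\theta\ne0$ and $\partial_z\mu\neq0$. The score is normal, so (R) holds. Proposition 3.3(iii) gives $b_1=-(x_1-\mu(t))$, which is not constant in $x_1$. We are in setting (b).

As a check, let $d=1$, $m(x,e)=\beta x+e$ and $\mu(z)=\gamma z$. Then $\psi_1=\beta+\theta$, $\psi_z=-\theta\gamma$ and $A_1=1/\gamma$, in agreement with (2.3).

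### 4.3 Example 3. Nonseparable First Stage

Let $\varepsilon=\theta V+\eta$, with $\eta$ an independent normal variable and $\theta\ne0$. Let $H$ be any function that is smooth for $v\in[0,1]$, with $H_v>0$ and $H_z\ne0$. The score is again normal, and (R) holds up to the boundary. We are in setting (c).

### 4.4 Example 4. Failure of the Rank Condition

Endogeneity alone is not enough. Let $S\in(1,2)$ and $Z\in(0,1/2)$ be independent, with smooth positive densities $f_S$ and $\pi$. Let $X=S+Z/S$ and $Y^*=\beta X+\varepsilon$, where $\varepsilon$ given $(S,Z)$ is exponential with rate $S$. If $|\beta|\le1$ and $y_L\ge3$, the observed density of $(Y,S,Z)$ at $(y,v,z)$ is proportional to

$$\pi(z)f_S(v)\,v\exp(-vy+\beta v^2+\beta z).$$

Any change of $\beta$ within $[-1,1]$ can be absorbed into $\pi$ and $f_S$, so $\beta$ is not identified. Here the score is of Pareto type.

## 5 Concluding Remarks

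In a nonseparable truncated regression, variation in the shape of the error can identify marginal effects that independence leaves unrestricted. An endogenous regressor with an instrument supplies such variation, subject to (R) and (T). Compared with local likelihood, we exchange knowledge of $G$ and additivity for an exclusion restriction.

The results have limits. They rely on scalar unobservables and a continuous excluded variable. The rate theory does not cover $\alpha\le4$. For first stages that are both nonadditive and unbounded, we prove only identification, unless setting (a) applies. The estimators invert a Gram matrix that becomes singular as endogeneity disappears, and we have not studied their finite-sample behavior. Inference under weak endogeneity is a natural next problem.

## 6 Regularity Conditions and Proof of Theorems

### 6.1 Regularity Conditions

The identification results use the following conditions.

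**(A1)** On a neighborhood of $J\times\{w^\circ\}$, the functions $u$ and $\tau$ are $C^3$, $u_y>0$, and $N$ is positive and $C^2$. Near the corresponding points $(u(x,y),\tau(w))$, $G$ is $C^3$ and $g>0$.

**(A2)** For $t$ near $t^\circ$ and $v\in(0,1)$, $\pi$ is positive and $C^2$, $H$ is $C^3$ with $H_v>0$, and (A1) holds at $(H(t,v),t)$. The end points $a_\pm(t)$, possibly infinite, are continuous in $t$, and $a_-(t^\circ)<x_1^\circ<a_+(t^\circ)$.

The rate results use the following conditions.

**(B1)** At every $(x^\circ,z)$, $z\in\mathcal Z$, condition (A1) holds in setting (a), and (A2) holds in settings (b) and (c). There are neighborhoods $J'\subset(y_L,y_U)$ of $J$ and $\Omega'$ of $\Omega$ such that, on $J'\times\Omega'$, $F$ has finite Hölder norm of order $\alpha$ and $F_y$ is bounded away from zero. In setting (c) this is required of some extension of $F$ beyond the support, normalized by $F(y_0,\cdot)=0$.

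**(B2)** The smallest eigenvalue of $\int_J\Xi\,\Xi^Tdy$ is bounded away from zero on $\Omega$.

**(B3)** The following are bounded away from zero for $z\in\mathcal Z$:

- in setting (a), $\int_Jr_z^2\,dy$;
- in setting (b), $\operatorname{var}_I(b_1)$ and $|\gamma_z(x^\circ,z)|$;
- in setting (c), $|x_1^\circ-a_\pm(t_z)|$ and $|\gamma_z(x^\circ,z)|$.

In setting (c), moreover, $H$ is $C^1$ up to $v=0$ and $v=1$, and $a_\pm$ have finite Hölder norms of order $\alpha$ near $\{t_z:z\in\mathcal Z\}$.

**(B4)** For $x$ near $x^\circ$, $\sqrt p$ is absolutely continuous in $y\in J$, and $\int_{\mathbb R}\int_J\{p+(\partial_y\sqrt p)^2\}\,dy\,dz$ is bounded.

### 6.2 Proof of Theorem 3.1

Relabel $\varepsilon$ to be uniform, so that $u(x,\cdot)$ is the distribution function of $Y^*$ given $X=x$. Let $\phi$ be smooth and supported in a small neighborhood of $x^\circ$, with $|\phi|\le1/2$. Put $a=1/(2+\phi)$. Let $\chi$ be an absolutely continuous distribution function with $\chi(y_L)=1$.

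Define a new structure with an independent uniform error, with covariate density proportional to $N/a$, and with

$$\tilde u(x,y)=a(x)u(x,y)+\{1-a(x)\}\chi(y).$$

Its outcome function is the quantile function of $\tilde u(x,\cdot)$. For $y>y_L$ we have $\tilde u=1-a(1-u)$. Hence $(N/a)\tilde u_y=Nu_y$, and the structures are equivalent. Also

$$\tilde\beta=\beta+\frac{1-u}{u_y}\,\nabla\log a.$$

The ratio is positive at $(x^\circ,y^\circ)$, and $\nabla\log a(x^\circ)$ can be any vector. This proves the first claim.

In the triangular case, take $\tilde V$ to be the conditional rank of $X_1$ given $T$ in the new population. Then (2.4) holds. For $t$ near $t^\circ$,

$$\tilde\tau=\frac{2\tau+\int_{-\infty}^{x_1}\phi\,\tau_1}{2+\int\phi\,\tau_1},\qquad \tilde\pi\propto\pi\Big(2+\int\phi\,\tau_1\Big),$$

where the integrals are in $x_1$. The integrands vanish outside a compact subset of the interior of the support. Integration by parts shows that $\tilde\tau$ is $C^3$. Clearly $\tilde\tau_1>0$, and the support is unchanged. So (A2) holds. ∎

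### 6.3 Proof of Theorem 3.2

By (2.2), $s=\nu_z+\tau_z\sigma$. If $\tau_z(w^\circ)=0$, then $s$ is constant in $y$, contrary to (R). So $A_j$ is defined and smooth near $w^\circ$. We have

$$F(y,w)=N(w)\{G(u(x,y),\tau(w))-G(u(x,y_0),\tau(w))\}.\tag{6.1}$$

The operator $\partial_j+A_j\partial_z+\beta_j\partial_y$ annihilates both $\tau(w)$ and $u(x,y)$. Applying it to (6.1) gives

$$F_j+A_jF_z+\beta_jp=B_jF+C_j,\tag{6.2}$$

where $B_j=\nu_j+A_j\nu_z$ and $C_j=\beta_j(x,y_0)p(y_0,w)$. These are the two unknown truncation terms. Neither depends on $y$.

Since $\beta_j$ does not depend on $z$, the operator $\partial_z-s$ annihilates $\beta_jp$. Applying it to (6.2) gives

$$R_j+A_jR_z=-B_j\,sF-C_j\,s+(B_j-\partial_zA_j)F_z+(\partial_zB_j)F+\partial_zC_j.$$

For fixed $w$, the right side lies in the span of $\Xi$. Comparing least squares coefficients and residuals, we obtain

$$B_j=b_j+A_jb_z,\qquad C_j=c_j+A_jc_z,\qquad r_j+A_jr_z=0.\tag{6.3}$$

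Substitution in (6.2) proves (2.3).

Equivalent structures satisfying (A1) have the same $F$ near $J\times\{w^\circ\}$. They all satisfy (R) and share the functions $\psi_k$ and $r_k$. If $r_z\not\equiv0$, then (2.3) determines $A_j$ and hence $\beta_j$. ∎

### 6.4 Proof of Proposition 3.3

*Parts (i) and (ii).* Up to terms free of $y$, we have $s=\tau_z\sigma$, $F=NG$ and $F_z=\nu_zNG+N\tau_zG_\tau$. So $\Xi$ has the same span as $1,\sigma,G,G_\tau,\sigma G$. Modulo this span,

$$R_z\equiv N\tau_z^2(G_{\tau\tau}-\sigma G_\tau).$$

Consider a relation, on the chosen subinterval,

$$a(G_{\tau\tau}-\sigma G_\tau)+k_1G_\tau+k_2G+k_3-k_4\sigma G-k_5\sigma=0.$$

We must show that it is trivial. For (i) we may assume $a=0$.

Put $Q=aG_\tau+k_4G+k_5$, so that $\sigma Q=aG_{\tau\tau}+k_1G_\tau+k_2G+k_3$. Differentiate in $e$, using $\partial_eQ=g(a\sigma+k_4)$ and $\partial_eG_{\tau\tau}=g(\sigma_\tau+\sigma^2)$. This gives

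$$\sigma_eQ=g\{a\sigma_\tau+(k_1-k_4)\sigma+k_2\}.$$

In both (i) and (ii), the expression in braces equals $l_1\sigma+l_0$ for constants $l_0,l_1$. In the variable $v=\sigma(e)$ we therefore have $Q=\pm(l_1v+l_0)q$, and

$$\{(l_1v+l_0)q(v)\}'=(av+k_4)q(v).$$

Suppose $(l_0,l_1)\ne0$. Then $q'/q=(av+k_4-l_1)/(l_1v+l_0)$ wherever the denominator is nonzero. This is excluded in (ii). When $a=0$, it makes the positive continuous function $q$ of Pareto type, which is excluded in (i).

So $l_0=l_1=0$ and $Q=0$. The functions $1,G,G_\tau$ are linearly independent, because $G_e=g$, $G_{\tau e}=g\sigma$ and $\sigma$ is not constant. Hence $a=k_4=k_5=0$, and then $k_1=k_2=k_3=0$.

*Part (iii).* Put $\iota(w)=\mu(\tau(w))$. Then $\partial_z\iota\ne0$, since $s$ is not constant in $y$. By (6.1), with $u_z=0$,

$$F_k=\nu_kF+(u_k-\partial_k\iota)\,p/u_y+\text{a function of }w.$$

Taking $k=z$ shows that $p/u_y$ lies in the span of $F_z,F,1$. The operator $\partial_z-s$ maps the middle term to $-(\partial_z\partial_k\iota)p/u_y$. Therefore $R_k+\nu_k\,sF$ lies in the span of $s,F_z,F,1$. This gives $b_k=\nu_k$ and $r_k\equiv0$. ∎

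### 6.5 Proofs of Theorem 3.4 and Corollary 3.5

*The differential equation.* The first identity in (6.3) says that $b_j-\nu_j=(b_z-\nu_z)\tau_j/\tau_z$ for every $j$. So the vector $b-\nu$ is parallel to $\nabla\tau$. Since $\tau_k+\gamma_k\tau_1=0$, it follows that

$$b_k+\gamma_kb_1=\nu_k+\gamma_k\nu_1=\lambda_k+\frac{\tau_{1k}+\gamma_k\tau_{11}}{\tau_1},$$

where we used $N\propto\pi\tau_1$. Differentiating $\tau_k+\gamma_k\tau_1=0$ in $x_1$ shows that the last fraction is $-\partial_1\gamma_k$. This proves (2.6).

*Comparison of two structures.* Mark an equivalent structure satisfying (A2) with tildes, and restrict $t$ to a small neighborhood of $t^\circ$. By (A2), the observed density is positive on $J$ at every interior point of either population support. The two sets of end points therefore agree for almost every $t$, and by continuity for every $t$. Both structures thus live on

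$$\mathcal W=\{(x_1,t):a_-(t)<x_1<a_+(t)\}.$$

Both satisfy (R) there, and both satisfy (2.6) with the same $b$.

Fix $k$. Put $E=\tau_1(\tilde\gamma_k-\gamma_k)$ and regard it as a function of $(v,t)$, where $v=\tau(w)$ is the true rank. Subtract the two versions of (2.6) and use $\nu_1=\tau_{11}/\tau_1$. The result is

$$\partial_vE+\kappa E=D(t),\qquad D=\tilde\lambda_k-\lambda_k.$$

With $\mathcal M(v,t)=\exp\int_{1/2}^v\kappa(v',t)\,dv'$, we get

$$\mathcal M(v,t)E(v,t)=E(\tfrac12,t)+D(t)\int_{1/2}^v\mathcal M(v',t)\,dv'.\tag{6.4}$$

By (T) and dominated convergence, $\mathcal M$ extends to a positive, jointly continuous function for $v\in[0,1]$. Hence $E$ extends continuously as well.

*No unit can leave the support.* Fix $\tilde v\in(0,1)$ and vary the coordinate $k$ of $t$. The point $(\tilde H(t,\tilde v),t)$ stays in $\mathcal W$, so its true rank stays in $(0,1)$. That rank changes at the rate

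$$\tau_k+\tau_1\tilde\gamma_k=E.$$

Suppose $E(0,t^\circ)\ne0$. Then for some $\eta\in(0,1)$, $E$ has constant sign and $|E|\ge\eta$ on $\{v\le\eta,\ |t-t^\circ|\le\eta\}$. Choose $\tilde v$ so that the true rank at $t^\circ$ is below $\eta^2$. Move the coordinate in the direction that lowers this rank. The rank reaches zero before the coordinate has moved by $\eta$, which is a contradiction.

So $E(0,t^\circ)=0$, and in the same way $E(1,t^\circ)=0$. Now (6.4) gives $D(t^\circ)\int_0^1\mathcal M=0$. Hence $D(t^\circ)=0$ and $E(\cdot,t^\circ)\equiv0$. The first-stage effects therefore agree. By (2.5) and (2.3), so do the marginal effects. ∎

*The corollary.* If $\rho=0$, then $\varepsilon$ is independent of $W$, and Theorem 3.1 applies. If $\rho\ne0$, an increasing relabeling of $\varepsilon$ gives

$$G(e,v)=\Phi\big(e-\rho\,\Phi^{-1}(v)/\sqrt{1-\rho^2}\big),$$

with $\Phi$ the standard normal distribution function. The score is normal, so it is not of Pareto type on any interval. Also $\tau_z=-H_z/H_v\neq0$. Proposition 3.3 gives (R) and $\kappa=0$, and Theorem 3.4 applies. ∎

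### 6.6 Proof of Theorem 3.6

All constants below depend only on the kernels, on $\omega$, and on the constants and neighborhoods in (B1)–(B3). This gives the asserted uniformity.

*Step 1: uniform errors.* Let $U$ be the vector consisting of $F$ and all its first partial derivatives in $(y,w)$, and let $\Delta=\hat U-U$. The formulas of Section 2 involve $F$ only through $U$ and $\partial_zU$.

Let $\delta$ be the supremum of $|\Delta|+|\partial_z\Delta|$ over $J\times\Omega$. In setting (c), first enlarge $\Omega$ by $h$ in the $x_1$ direction. By the choice of $L$, every kernel window then lies in the support for small $h$.

Thus $E\hat F$ is a kernel average of $F$, minus the same average at $y_0$. Taylor's formula and $F(y_0,\cdot)=0$ give, uniformly,

$$|E\Delta|\le Ch^{\alpha-1},\qquad|E\,\partial_z\Delta|\le Ch^{\alpha-2}.\tag{6.5}$$

Each entry of $\hat U$ and $\partial_z\hat U$ is an average of i.i.d. terms bounded by $Ch^{-d-3}$, with variances at most $Ch^{-d-5}$. For each kernel, their Lipschitz constants are bounded by a power of $n$. Bernstein's inequality on a grid of polynomial size yields

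$$\delta=O_p\Big(h^{\alpha-2}+\sqrt{\log n/(nh^{d+5})}\Big).$$

Consequently

$$\sqrt{nh^{d+2}}\,\delta^2=O_p\Big(h^{\alpha-3}\sqrt{nh^{2\alpha+d}}+\frac{\log n}{\sqrt{nh^{d+8}}}\Big)=o_p(1).\tag{6.6}$$

*Step 2: the boundaries in setting (c).* Fix a small $\eta>0$. Consider the event that every cube of side $\eta\ell$ near $\{t_z:z\in\mathcal Z\}$ contains some $T_i$ with $X_{i1}\ge a_+(T_i)-\ell^\alpha$. Since $p$ is bounded below, a union bound over a grid shows that it fails with probability at most $C\ell^{-d}\exp(-cn\ell^{d+\alpha})$. This tends to zero because $n\ell^{d+\alpha}=1/\ell$. We work on this event.

Let $P^0$ be the Taylor polynomial of $a_+$ at $t_z$. For a feasible polynomial $P$, put $Q(v)=\ell^{-\alpha}(P-P^0)(t_z+\ell v)$ on $[-1,1]^d$. Then $Q\ge-C$ on an $\eta$-net. Norms on polynomials of bounded degree are equivalent, so $Q\ge-C-C\eta\|Q\|_\infty$ everywhere, and

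$$\|Q\|_\infty\le C\int|Q|\le C\int Q+C'+C'\eta\|Q\|_\infty.$$

These constants do not depend on $\eta$, so the last term can be absorbed. In particular a minimizer exists. Since $P^0+C\ell^\alpha$ is feasible, a minimizer has $\int Q\le C$, and hence $\|Q\|_\infty\le C$.

The errors in $a_+$ and its gradient are therefore $O(\ell^\alpha)$ and $O(\ell^{\alpha-1})$, uniformly in $z$. The same holds for $a_-$.

The bandwidth conditions give $\ell^\alpha=o(h)$. So, with probability tending to one, the estimated boundaries lie in the enlarged set of Step 1, on which $\hat b$ is bounded. Formula (2.7) is then Lipschitz in the boundary values and their gradients. Replacing these by the true ones changes $\hat\gamma_k(x^\circ,z)$ by $O(\ell^{\alpha-1})$. Since $\alpha+d+1<2\alpha+d$,

$$\sqrt{nh^{d+2}}\,\ell^{\alpha-1}\le C\big(n^{1/(2\alpha+d)}\ell\big)^{\alpha-1}\to0.$$

We may therefore treat the boundaries as known.

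*Step 3: linearization.* Each of $b_k$, $c_k$ and $\int_Jr_kr_z\,dy$ is a smooth function of finitely many integrals over $J$. The integrands are polynomials in $U$, $\partial_zU$ and $1/p$. By (B1), (B2) and Taylor's formula, the estimation error of each has the form

$$\int_J(\vartheta\cdot\Delta+\vartheta^*\cdot\partial_z\Delta)\,dy+O(\delta^2).\tag{6.7}$$

The weights $\vartheta,\vartheta^*$ are nonrandom functions of $(y,w)$. They and their $z$-derivatives are bounded, because $F$ has bounded third derivatives. The error of $\hat\psi_k(y^\circ,\cdot)$ has the same form, plus a term $\vartheta\cdot\Delta$ evaluated at $y^\circ$.

In setting (a), the error of $\hat A_j$ has the form (6.7) by (B3). In setting (b), the error of $\hat\gamma_k$ is an integral over $I$ of terms of the form (6.7).

In setting (c), $e=\hat\gamma_k-\gamma_k$ vanishes at $a_\pm$ and solves

$$\partial_1e+b_1e=\hat\lambda_k-\lambda_k+f,\qquad f=-(\hat b_k-b_k)-(\gamma_k+e)(\hat b_1-b_1).$$

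The boundary conditions force $\hat\lambda_k-\lambda_k=-\int Mf/\int M$. Hence $\|e\|_\infty\le C\|f\|_\infty\le C\delta(1+\|e\|_\infty)$, and so $\|e\|_\infty=O(\delta)$. Moreover

$$e(x_1^\circ)=\int_{a_-}^{a_+}M(x_1)\Big\{1(x_1\le x_1^\circ)-\frac{\int_{a_-}^{x_1^\circ}M}{\int_{a_-}^{a_+}M}\Big\}f(x_1)\,dx_1.$$

Dropping $e$ from $f$ costs $O(\delta^2)$. The weight multiplying $f$ and its $z$-derivative are bounded.

In all three settings, then, the integrand in (2.8) differs from $\beta_j$ by $O(\delta^2)$ plus finitely many linear terms. Each linear term is of one of three kinds:

- $\vartheta\cdot\Delta$ evaluated at $(y^\circ,x^\circ,z)$;
- the integral in (6.7) evaluated at $(x^\circ,z)$;
- the integral in (6.7) evaluated at $(x_1,t_z)$ and integrated in $x_1$, between limits that are constant or equal to $a_\pm(t_z)$.

Multiply by $\omega(z)$ and integrate by parts in $z$ to remove $\partial_z\Delta$. There are no terms at the ends of $\mathcal Z$, where $\omega$ vanishes. By Leibniz's rule, a moving limit contributes an integral of $\Delta$ over $y$ and $z$ along $x_1=a_\pm(t_z)$, with bounded weight. We conclude that

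$$\hat\beta_j-\beta_j=\int\Delta\cdot d\mu_j+O_p(\delta^2+\ell^{\alpha-1}).\tag{6.8}$$

Here $\mu_j$ is a nonrandom finite vector measure on $J\times\Omega$, and the $z$-marginal of $|\mu_j|$ has a bounded density.

*Step 4: the linear term.* By (6.5), the integral in (6.8) has mean $O(h^{\alpha-1})$. This gives $\mathcal B_n$.

Write $\int\hat U\cdot d\mu_j=n^{-1}\sum_i\xi_{ij}$. The contribution of observation $i$ to $\hat U(y,w)$, before averaging, is at most

$$Ch^{-d-2}\,1(Y_i\in J',\ |W_i-w|\le Ch).$$

The bound on the $z$-marginal gives $|\xi_{ij}|\le Ch^{-d-1}$. Fubini's theorem gives $E|\xi_{ij}|\le Ch^{-d-2}h^{d+1}=C/h$. Hence $E\xi_{ij}^2\le Ch^{-d-2}$.

So $S_n=(h^{d+2}/n)^{1/2}\sum_i(\xi_i-E\xi_i)$ has a bounded covariance matrix. Its summands are bounded by $C(nh^d)^{-1/2}\to0$, so the Lindeberg–Feller theorem applies. Together with (6.6) and (6.8), this proves the theorem. ∎

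### 6.7 Proof of Theorem 3.7

Let $h=n^{-1/(2\alpha+d)}$. Take a smooth compactly supported $\phi$ with $\phi(0)=0$ and $\partial_j\phi(0)=1$. Take a smooth $\zeta$, supported in the interior of $J$, with $\zeta(y^\circ)=1$. For a small constant $\theta>0$ put

$$\eta(x,y)=\theta h^\alpha\phi\Big(\frac{x-x^\circ}h\Big)\zeta(y),\qquad\tilde u(x,y)=u(x,y-\eta(x,y)).$$

Leave the rest of the structure unchanged. For large $n$, the map $y\mapsto y-\eta$ is an increasing diffeomorphism that fixes every point outside $J$. The truncation probabilities are therefore unchanged, and $\tilde F(y,w)=F(y-\eta,w)$.

The functions $\tilde F$ are bounded in Hölder norm of order $\alpha$ and converge to $F$ in $C^2$. So (B1)–(B3) hold with constants free of $n$. Since $\eta(x^\circ,\cdot)=0$, the marginal effect $\beta_j(x^\circ,y^\circ)$ changes by exactly $\theta h^{\alpha-1}$.

For $0\le a\le1$, let $p^{(a)}=p(y-a\eta,w)(1-a\,\partial_y\eta)$. This path joins the two observed densities, and

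$$\big|\partial_a\sqrt{p^{(a)}}\big|\le C\theta h^\alpha\,1(|x-x^\circ|\le Ch,\ y\in J)\,\big(\sqrt p+|\partial_y\sqrt p|\big)(y-a\eta,w).$$

By (B4), the squared Hellinger distance between the two densities is at most $C\theta^2h^{2\alpha+d}=C\theta^2/n$. For small $\theta$, the total variation distance between the two laws of the sample is then at most $1/2$.

Any test between the two structures therefore errs with probability at least $1/4$ under one of them. Apply this to the test that picks the value of $\beta_j$ nearer to $\tilde\beta_j$. The claim follows with $c=\theta/2$. ∎
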